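# Controllability Sparsifiers in Networks: Trading Edges for Leaders at Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many edges of an $n$-vertex network with arbitrary fixed weights are needed to keep the dimension of its controllable subspace. Edges may be deleted but not reweighted, and some vertices may be made additional leaders. If the agents' self-dynamics are unaffected by deletions, then for every $d\ge1$ it suffices to keep $dn$ edges and to add $O(n/d)$ leaders in a directed network, or $O(n/\sqrt d)$ leaders in an undirected one. For every $d$, there are arbitrarily large networks that need $\Omega(n/d)$ extra leaders, so the directed trade-off is optimal in its dependence on $d$. Without extra leaders, $\Omega(n\sqrt{\log n})$ edges can be necessary. Undirected consensus networks with positive weights have a threshold at $n^{3/2}$ edges instead. For them, $O(n^{3/2})$ edges and $O(n^{3/4})$ extra leaders always suffice, while some unweighted networks controlled by $\sqrt n$ leaders need $(1-o(1))n$ leaders once only $o(n^{3/2})$ edges remain.

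## I. Introduction

Many properties of a dense network are carried by few of its edges. A spanning tree carries connectivity, and linearly many reweighted edges approximate the Laplacian quadratic form of any graph [2]. Ahmad, Abbas and Shabbir [1] asked which edges carry controllability. When the $m$ leaders form a zero forcing set, they showed that $n-m$ edges suffice. For other leader sets, their *backbones* preserve the zero forcing bound or the distance bound on strong structural controllability (SSC).

These bounds can be far below the controllability that a network actually has. Take a complete graph on $n\ge3$ vertices with unit weights and distinct diagonal entries. One leader controls all $n$ dimensions, but the two bounds equal 1 and 2.

Here we preserve the actual dimension of the controllable subspace, for whatever weights the network has. This dimension is not monotone in the edge set, and any deletion may create a numerical coincidence that hides a mode. We show that it can nevertheless be kept on a sparse subnetwork if a small fraction of the vertices become extra leaders. The results are the following.

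1. Every directed network with fixed self-dynamics has a subnetwork with at most $dn$ arcs that is at least as controllable once $O(n/d)$ leaders are added. This covers every real state matrix (Section III-B).

2. For undirected networks with fixed self-dynamics, $dn$ edges and $O(n/\sqrt d)$ extra leaders suffice (Section III-C). In both models, $\varepsilon n$ extra leaders therefore allow $O_\varepsilon(n)$ edges.

3. For undirected consensus networks with positive weights, $O(n^{3/2})$ edges and $O(n^{3/4})$ extra leaders suffice. For rational data they can be found in expected polynomial time (Section IV).

4. The dependence on $d$ in the first result is optimal, the linear bounds fail without extra leaders, and the order $n^{3/2}$ is optimal even with $o(n)$ extra leaders (Section V).

The closest works are [1] and its application to graph learning [3]. Our guarantee differs from theirs. It concerns the given weights and the chosen subnetwork, whereas a backbone concerns worst-case weights and every subnetwork containing it. In particular, we do not solve the minimum backbone problem of [1].

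For generic weights, sparse controllable subgraphs go back to Lin's cacti [4], and pruning was examined in [5]. For fixed weights, earlier work chooses inputs for an unchanged network [6], [7] or analyzes individual edge modifications [8]. Spectral sparsifiers [2] and network abstractions [9] reweight edges and do not guarantee the Kalman rank. We know of no earlier general sparsification theorem for that rank at fixed weights. The classical tools we borrow are the polynomial method on the Boolean cube [10], controlled invariant subspaces [11], and the antichain argument of Erdős [12].

Section II states the problem. Section III treats networks with fixed self-dynamics, and Section IV treats consensus networks. Section V proves the lower bounds and compares the models. Section VI lists open questions.

## II. Preliminaries and Problem Formulation

### A. Notations and System

A network consists of a simple graph or digraph $G=(V,E)$ on $n$ vertices, nonzero real edge weights $w$, and a real diagonal matrix $\Lambda$ of self-dynamics. We write $e_u$ for the standard basis vectors, $\mathbb R^A$ for the vectors supported on $A\subseteq V$, $y_A$ for a restriction, and $M[A,B]$ for a submatrix. The subnetwork with edge set $F\subseteq E$ has one of the following state matrices:

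$$
\begin{aligned}
\text{directed network:}\quad & M_F=\Lambda+\sum_{(v,u)\in F} w_{vu}\,e_ue_v^\top,\\
\text{undirected network:}\quad & M_F=\Lambda+\sum_{uv\in F} w_{uv}\,(e_ue_v^\top+e_ve_u^\top),\\
\text{consensus network:}\quad & M_F=\Lambda-\sum_{uv\in F} w_{uv}\,(e_u-e_v)(e_u-e_v)^\top,\quad w_{uv}>0.
\end{aligned}
$$

The first model contains every real matrix. The second contains every real symmetric matrix, which is the class used in [1]. In both, deleting an edge leaves the diagonal unchanged, and diagonal entries are not counted as edges. In the third model, a deletion also changes the diagonal.

For a leader set $D\subseteq V$, the system is $\dot x=Mx+H\mathbf u$, where $H$ has columns $e_s$, $s\in D$.

### B. Controllability at Fixed Weights

The controllable subspace and its dimension are

$$
\mathcal C(M,D)=\operatorname{span}\{M^ie_s: i\ge0,\ s\in D\},\qquad r(M,D)=\dim\mathcal C(M,D).
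$$

Let $\mathcal N(M,D)=\mathcal C(M,D)^\perp$. We use three standard facts.

- **(F1)** Enlarging $D$ does not shrink $\mathcal C(M,D)$.
- **(F2)** $\mathcal N(M,D)$ is the largest $M^\top$-invariant subspace of $\{y:y_D=0\}$. For symmetric $M$, it is spanned by the eigenvectors that vanish on $D$.
- **(F3)** Adding or deleting an edge with both ends in $D$ does not change $\mathcal C(M,D)$, since it does not change $M^\top y$ when $y_D=0$.

### C. Controllability Sparsifier Problem

**Definition** (*Controllability sparsifier*). A sparsifier of a network with leaders $V_\ell$ is a pair $(F,S)$, with $F\subseteq E$ and $S\subseteq V$, such that

$$
r(M_F,V_\ell\cup S)\ge r(M_E,V_\ell).
$$

The vertices of $S$ are its *extra leaders*.

> **Problem 1.** Determine how small $|F|$ and $|S|$ can simultaneously be made, for all networks on $n$ vertices and all leader sets.

Sparsifiers compose: if $(F',S')$ is a sparsifier of $(V,F)$ with leaders $V_\ell\cup S$, then $(F',S\cup S')$ is a sparsifier of the original network.

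*Example.* An undirected triangle with unit weights, $\Lambda=0$ and one leader has $r=2$. Deleting an edge at the leader raises $r$ to 3. Deleting the other edge at the leader then lowers $r$ to 1.

## III. Rank Certificates for Controllability Sparsifiers

We attach a Boolean variable to each edge of a suitable batch and certify controllability by a polynomial of low degree. The degree then bounds the number of edges of the batch that must be kept.

### A. A Certificate of Degree $n$

The first lemma is a standard form of the polynomial method (cf. [10]).

**Lemma 3.1.** *Let $p$ be a real polynomial of degree at most $t$ that does not vanish everywhere on $\{0,1\}^X$. There is $T\subseteq X$ with $|T|\le t$ such that every Boolean assignment on $X\setminus T$ extends to a Boolean point where $p\neq0$. In particular, $p$ is nonzero at a Boolean point with at most $t$ ones.*

*Proof.* Using $\xi_f^2=\xi_f$, reduce $p$ to a nonzero multilinear polynomial. Let $T$ index a monomial of largest degree. Fixing the variables outside $T$ does not change the coefficient of this monomial. The resulting nonzero multilinear polynomial cannot vanish on all of $\{0,1\}^T$. ∎

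If the first $\nu$ blocks of the Kalman matrix span $\mathcal C$, a maximal nonzero minor of those blocks has degree at most $n(\nu-1)$ in the edge variables. This gives a sparsifier with at most $n(\nu-1)$ edges and no extra leaders. However, $\nu$ can equal $n$. We now identify batches for which degree $n$ is always enough.

**Definition** (*Transfer rank and closure*). Let $\Gamma(z)=(zI-M)^{-1}$. For $D,J\subseteq V$, let $\rho(M,D,J)$ be the rank of $\Gamma[J,D]$ over $\mathbb R(z)$, and let

$$
\operatorname{cl}(M,D,J)=\{u\in V:\rho(M,D\cup\{u\},J)=\rho(M,D,J)\}.
$$

The closure contains $D$, and it equals $V$ when $\rho(M,D,J)=|J|$. Since $\Gamma=z^{-1}I+z^{-2}M+\cdots$, we have

$$
\operatorname{cl}(M,D,J)=V\quad\text{if } J=D,\ \text{ or if } J\cap D=\emptyset \text{ and } \operatorname{rank}M[J,D]=|J|. \tag{1}
$$

**Lemma 3.2.** *Let $M(\xi)=M+\Delta(\xi)$, where $\Delta$ is affine in $\xi$. Suppose that the entry $\Delta(\xi)_{uv}$ is identically zero unless $u\in D$, or $u\in\operatorname{cl}(M,D,J)$ and $v\in J$. Then for every $\xi^\circ$ there is a polynomial $p$ of degree at most $n$ such that $p(\xi^\circ)\ne0$ and*

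$$
p(\xi)\neq0\ \Longrightarrow\ r(M(\xi),D)\ge r(M(\xi^\circ),D).
$$

*Proof.* Write $N=M^\top$, $Z=\Delta(\xi)^\top$ and $\mathrm{cl}=\operatorname{cl}(M,D,J)$. The hypothesis gives

$$
y_D=0\ \Rightarrow\ Zy\in\mathbb R^J,\qquad\quad y_{\mathrm{cl}}=0\ \Rightarrow\ Zy=0. \tag{2}
$$

Let $\mathcal V$ be the largest subspace of $\{y:y_D=0\}$ with $N\mathcal V\subseteq\mathcal V+\mathbb R^J$. It exists because this property is preserved by sums of subspaces. Put $\mathcal U=\mathcal V\cap\mathbb R^J$ and choose $\mathcal U'$ with $\mathbb R^J=\mathcal U\oplus\mathcal U'$. Then $\mathcal V+\mathbb R^J=\mathcal V\oplus\mathcal U'$. Let $\pi$ and $\pi'$ be the projections onto these two summands. On $\mathcal V$, define

$$
A=\pi N,\qquad A(\xi)=A+\pi Z,\qquad C(\xi)=\pi'N+\pi'Z.
$$

By (F2) and (2), $\mathcal N(M(\xi),D)\subseteq\mathcal V$. A subspace of $\mathcal V$ is $(N+Z)$-invariant exactly when it is $A(\xi)$-invariant and lies in $\ker C(\xi)$. Hence $\mathcal N(M(\xi),D)=\ker O(\xi)$, where $O(\xi)$ stacks the maps $C(\xi)A(\xi)^i$ for $0\le i<n$. Therefore

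$$
r(M(\xi),D)=n-\dim\mathcal V+\operatorname{rank}O(\xi). \tag{3}
$$

We claim that $O(\xi)$ is affine in $\xi$. Take $b\in\mathcal U$ and set

$$
y(z)=(zI-A)^{-1}b=\sum_{j\ge0}z^{-j-1}A^jb .
$$

The vector $c=(zI-N)y=b-\pi'Ny$ is supported on $J$, so $y_u=c_J^\top\,\Gamma[J,u]$ for every $u$. Since $y_D=0$, the row $c_J^\top$ annihilates the columns of $\Gamma[J,D]$. For $u\in\mathrm{cl}$, the column $\Gamma[J,u]$ lies in their span, so $y_u=0$. Thus every $A^jb$ vanishes on $\mathrm{cl}$, and (2) gives $ZA^j\mathcal U=0$.

Also $\pi Z\mathcal V\subseteq\pi\mathbb R^J=\mathcal U$. It follows that $ZA^j\pi Z=0$ on $\mathcal V$ for all $j\ge0$. In the expansion of $C(\xi)A(\xi)^i$, every term with two or more factors $Z$ therefore vanishes. This proves the claim.

Let $p$ be a largest minor of $O(\xi)$ that is nonzero at $\xi^\circ$, with $p=1$ if $O(\xi^\circ)=0$. The matrix $O$ has at most $n$ columns, so $\deg p\le n$. Equation (3) completes the proof. ∎

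### B. Directed Sparsifiers

We split the tails of the arcs into classes and add leaders until each vertex lies in the closure of most classes.

**Theorem 3.3.** *For every directed network, every leader set and every $d\ge1$, there is a sparsifier with at most $dn$ arcs and at most $576\,n/d$ extra leaders.*

*Proof.* For $d<9$, take $(\emptyset,V)$. For $d\ge9$, it suffices to prove the following claim.

> If $|E|\ge9n$, there is a sparsifier with at most $|E|/2$ arcs and at most $288\,n^2/|E|$ extra leaders.

Indeed, apply the claim repeatedly while more than $dn$ arcs remain. Summing backward from the last round, the extra leaders number at most $288(n/d)(1+\frac12+\cdots)=576\,n/d$.

*Step 1: a partition.* Let $c=\lfloor |E|/(9n)\rfloor$, so that $c\ge|E|/(18n)$. Place the vertices independently and uniformly in classes $J_1,\dots,J_c$. Let $d_u$ be the in-degree of $u$, and let $d_{ua}$ count its in-neighbors in $J_a$. Then

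$$
\mathbb E\Big[c\sum_a d_{ua}^2\Big]\le cd_u+d_u^2\le(d_u+c/2)^2 .
$$

By Jensen's inequality, we can fix a partition with

$$
\sum_u\Big(c\sum_a d_{ua}^2\Big)^{1/2}\le |E|+nc/2. \tag{4}
$$

*Step 2: an extremal sparsifier.* Among all sparsifiers $(F,S)$, choose one that maximizes

$$
\Phi(F,S)=\sum_{a=1}^c\rho(M_F,V_\ell\cup S,J_a)-\frac c{16}|S|,
$$

and subject to this has the fewest arcs. The sum is at most $n$ and $\Phi(E,\emptyset)\ge0$. Hence $|S|\le16n/c\le288\,n^2/|E|$.

Put $D=V_\ell\cup S$ and $\mathrm{cl}_a=\operatorname{cl}(M_F,D,J_a)$. Call an arc $(v,u)\in F$ with $v\in J_a$ *closed* if $u\in\mathrm{cl}_a$, and *open* otherwise.

*Step 3: open arcs.* Adding a vertex $u$ to $S$ gives another sparsifier, and it raises the $a$-th transfer rank whenever $u\notin\mathrm{cl}_a$. By maximality of $\Phi$, this happens for at most $c/16$ indices $a$. By Cauchy–Schwarz, at most $\frac14(c\sum_a d_{ua}^2)^{1/2}$ open arcs enter $u$. By (4), there are at most $|E|/4+nc/8$ open arcs.

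*Step 4: closed arcs.* Fix $a$, and let $X$ be the set of closed arcs with tail in $J_a$. Obtain $M(\xi)$ from $M_F$ by multiplying the weight of each $f\in X$ by $\xi_f$. Lemma 3.2, with $J=J_a$ and $\xi^\circ=\mathbf 1$, gives a certificate $p$ of degree at most $n$.

We also certify every transfer rank. For each $b$, choose a largest nonsingular square submatrix of $(zI-M_F)^{-1}[J_b,D]$, with rows $J'$ and columns $D'$ (possibly empty). Jacobi's identity says that the corresponding minor of $(zI-M(\xi))^{-1}$ equals

$$
\pm\,\frac{\det\big((zI-M(\xi))[V\setminus D',V\setminus J']\big)}{\det(zI-M(\xi))}.
$$

Evaluate the numerator at a real $z$ for which it is nonzero at $\xi=\mathbf1$, and call the result $p_b(\xi)$. Whenever $p_b(\xi)\neq0$, the $b$-th transfer rank has not decreased. The variables occur only in the columns indexed by $J_a$, so $\deg p_b\le|J_a|$.

Apply Lemma 3.1 to $p\prod_bp_b$. We can keep at most $n+c|J_a|$ arcs of $X$ and still have a sparsifier whose value of $\Phi$ is no smaller. By the choice of $F$, we get $|X|\le n+c|J_a|$. Summing over $a$, there are at most $2nc$ closed arcs.

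Altogether, $|F|\le|E|/4+17nc/8\le|E|/2$. ∎

### C. Undirected Sparsifiers

Deleting an undirected edge changes two entries at once, so both ends of the edge must lie in the set $J$ of Lemma 3.2. We arrange this by first thinning the edges at the leaders, so that many sets $J$ satisfy (1). The leaders come from a greedy assignment, which is used again in Section IV.

**Lemma 3.4.** *In an undirected graph, let each vertex $u$ of a set $R$ have a positive integer demand $q_u$, and let $Q$ be a positive integer. One can find, in polynomial time, a vertex set $S$ and sets $A_u\subseteq S$ of at most $q_u$ neighbors of $u$, for $u\in R$, with the following properties. Call $u\in R$ served if $|A_u|=q_u$, and unserved otherwise.*

1. *Each $s\in S$ lies in exactly $Q$ of the sets $A_u$. Hence $|S|\le\sum_uq_u/Q$.*
2. *Each vertex outside $S$ has fewer than $Q$ unserved neighbors.*

*Proof.* Start with all sets empty. While some $s\notin S$ has at least $Q$ unserved neighbors, add $s$ to $S$ and to $A_u$ for exactly $Q$ of them. ∎

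**Theorem 3.5.** *For every undirected network, every leader set and every $d\ge1$, there is a sparsifier with at most $dn$ edges and at most $4300\,n/\sqrt d$ extra leaders.*

*Proof.* For $d<361$, take $(\emptyset,V)$. Otherwise, iterate the following claim as before, noting that $1254/(1-2^{-1/2})<4300$.

> If $|E|\ge361n$, there is a sparsifier with at most $|E|/2$ edges and at most $1254\,n\sqrt{n/|E|}$ extra leaders.

*Step 1: new leaders.* Let $Q=\lfloor\sqrt{|E|/n}/19\rfloor$, so that $Q\ge\sqrt{|E|/n}/38$. Give each non-isolated vertex the demand $q_u=\lceil16n\deg(u)/|E|\rceil$. These demands sum to at most $33n$. Lemma 3.4 gives sets $A_u$ and a set $S$ with $|S|\le33n/Q$, which is within the claimed bound. Put $D=V_\ell\cup S$, and call the vertices outside $D$ *followers*.

*Step 2: edges at leaders.* Let $X$ be the set of edges with an end in $D$. By (1), Lemma 3.2 applies to these edges with $J=D$. Lemma 3.1 then gives $T\subseteq X$, with $|T|\le n$, such that any selection of edges from $X\setminus T$ can be completed by a selection from $T$ without lowering $r(\cdot,D)$.

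Call $s\in S$ *crowded* if more than $Q$ edges of $T$ join it to followers. At most $n/Q$ vertices are crowded. For a follower $u$ and $s\in A_u$, call the pair $(s,u)$ *spoiled* if $su\in T$ or $s$ is crowded. At most $n+Q\cdot n/Q=2n$ pairs are spoiled.

A follower $u$ with an unspoiled pair $(s,u)$ is *anchored*, and we fix one such $s$ as its anchor $a(u)$. From $X\setminus T$, keep exactly the edges joining anchored vertices to their anchors, and complete this selection on $T$. The resulting subnetwork $G_1$, with leaders $D$, has controllable dimension at least $r(M_E,V_\ell)$. It has at most $2n$ edges with an end in $D$, and each anchor is adjacent in $G_1$ to at most $2Q$ followers.

*Step 3: edges that we keep outright.* For an anchored $u$, let $Y(u)$ be the set of followers other than $u$ that are adjacent to $a(u)$ in $G_1$. Then $|Y(u)|\le2Q$. Call an edge $uv$ *free* if both ends are anchored, $u\notin Y(v)$ and $v\notin Y(u)$. Every other edge between followers is of one of three kinds.

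- It has an unserved end. There are at most $Qn$ such edges, by Lemma 3.4.
- It has an end that is served but not anchored. All pairs of such a vertex are spoiled, so the demands of these vertices sum to at most $2n$. Their degrees therefore sum to at most $|E|/8$.
- It joins an anchored $u$ to a vertex of $Y(u)$. There are at most $2Qn$ such edges.

*Step 4: free edges.* Let $F'$ be a smallest set of free edges such that deleting all other free edges from $G_1$ leaves controllable dimension at least $r(M_E,V_\ell)$, with leaders $D$. Let $M'$ be the resulting state matrix.

Suppose that $J$ is a set of anchored vertices with $Y(u)\cap J=\emptyset$ for all $u\in J$. For each $u\in J$, column $a(u)$ of $M'[J,D]$ has its only nonzero entry in row $u$. Hence $\operatorname{rank}M'[J,D]=|J|$, and (1) applies. By Lemmas 3.2 and 3.1 and the minimality of $F'$, at most $n$ edges of $F'$ lie inside $J$.

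Now sample each anchored vertex independently with probability $\theta=1/(8Q)$. Let $J$ consist of the sampled vertices $u$ for which no vertex of $Y(u)$ is sampled. This set has the property just considered. A given free edge lies inside $J$ with probability at least $\theta^2(1-4Q\theta)=1/(128Q^2)$. Taking expectations gives $|F'|\le128Q^2n$.

The number of remaining edges is at most

$$
|E|/8+(2+3Q+128Q^2)n\le|E|/8+133Q^2n\le|E|/2,
$$

since $133/361<3/8$. ∎

## IV. Leader Release for Consensus Sparsifiers

In a consensus network, deleting an edge at a leader changes a follower's diagonal entry, so Step 2 of the last proof fails. We proceed in the opposite direction. We make the whole dense part of the network leaders, delete most of its edges using (F3), and then turn leaders back into followers one at a time.

### A. Releasing a Leader

**Definition** (*Load*). Given $F\subseteq E$ and a leader set $D$, put $U=V\setminus D$, $N=M_F[U,U]$ and $B=M_F[D,U]$. For each eigenvalue $\lambda$ of $N$, let $\mathcal T_\lambda=B\ker(N-\lambda I)\subseteq\mathbb R^D$. The load of $A\subseteq D$ is

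$$
\operatorname{load}(A)=\sum_\lambda\dim(\mathcal T_\lambda\cap\mathbb R^A).
$$

Let $\mu_s$ be the sum, over $\lambda$, of the $s$-th diagonal entries of the orthogonal projectors onto $\mathcal T_\lambda$. The projector onto $\mathcal T_\lambda$ dominates the projector onto $\mathcal T_\lambda\cap\mathbb R^A$, and $\sum_\lambda\dim\mathcal T_\lambda\le n$. Hence

$$
\operatorname{load}(A)\le\sum_{s\in A}\mu_s,\qquad \mu_s\ge0,\qquad\sum_{s\in D}\mu_s\le n. \tag{5}
$$

**Definition** (*Redrawing a star*). Let $A$ be a set of $q$ neighbors of $u$ in $G$, where $4\mid q$. Choose $j$ uniformly from $\{q/4,\dots,3q/4\}$, and then a uniformly random $j$-subset of $A$. To redraw the star $(u,A)$ is to replace the edges of $F$ between $u$ and $A$ by the edges from $u$ to this subset.

**Lemma 4.1.** *In a consensus network, let $u\in D$, and let $A\subseteq D\setminus\{u\}$ consist of $q$ neighbors of $u$ in $G$. Suppose that $4\mid q$, $q\ge4\log_2(12n)$ and $\operatorname{load}(A)\le q^2/32$. If $F'$ is obtained from $F$ by redrawing $(u,A)$, then with probability at least $1/2$,*

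$$
\mathcal C(M_{F'},D\setminus\{u\})=\mathcal C(M_F,D).
$$

*Proof.* Describe the new star by a pattern $\xi\in\{0,1\}^A$. Call $\xi$ *bad at $\lambda$* if $M_{F'}$ has a $\lambda$-eigenvector $y$ with $y_u=1$ and $y_{D\setminus\{u\}}=0$. By (F2) and (F3), the conclusion holds whenever $\xi$ is bad at no $\lambda$.

The matrices $N$ and $B$ do not depend on $\xi$. Let $M^\circ$ be the state matrix for $\xi=0$, and put $g=B^\top e_u$ and $\eta=y_U$. The eigenvector equations are

$$
(N-\lambda I)\eta=-g,\qquad
\sum_{v\in A}\xi_vw_{uv}(e_v-e_u)=\lambda e_u-M^\circ[D,u]-B\eta. \tag{6}
$$

First let $\lambda$ range over the numbers that are not eigenvalues of $N$. For $v\in A$, (6) gives

$$
\xi_vw_{uv}=f_v(\lambda),\qquad\text{where } f_v(\lambda)=B[v,U](N-\lambda I)^{-1}g .
$$

So $\lambda$ determines $\xi$. If all the $f_v$ vanish identically, only $\xi=0$ arises. Otherwise some $f_v$ is a nonconstant rational function of degree at most $n$, and it takes a value in $\{0,w_{uv}\}$ at no more than $2n$ points. In either case, at most $2n$ patterns arise.

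Next let $\lambda$ be an eigenvalue of $N$, and put $t_\lambda=\dim(\mathcal T_\lambda\cap\mathbb R^A)$. Suppose $\xi$ and $\xi'$ are both bad at $\lambda$, with vectors $\eta$ and $\eta'$. Then $\eta'-\eta\in\ker(N-\lambda I)$, and

$$
\tau:=\sum_{v\in A}(\xi_v-\xi'_v)w_{uv}(e_v-e_u)=B(\eta'-\eta)\in\mathcal T_\lambda .
$$

Since $N$ is symmetric,

$$
\tau_u=g^\top(\eta'-\eta)=-\eta^\top(N-\lambda I)(\eta'-\eta)=0 .
$$

This has two consequences. First, all patterns bad at $\lambda$ have the same value of $\sum_v\xi_vw_{uv}$, so they form an antichain because the weights are positive. Second, $\tau\in\mathcal T_\lambda\cap\mathbb R^A$, so these patterns lie in an affine space of dimension $t_\lambda$. A point of that space is determined by $t_\lambda$ suitable coordinates, so there are at most $2^{t_\lambda}$ such patterns (cf. [14]).

Under redrawing, each pattern has probability at most $\binom q{q/4}^{-1}\le2^{-q/2}$. The non-eigenvalues and the eigenvalues with $t_\lambda\le q/4$ together contribute probability at most

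$$
(2n+n2^{q/4})2^{-q/2}\le3n2^{-q/4}\le1/4 .
$$

At most $4\operatorname{load}(A)/q\le q/8$ eigenvalues have $t_\lambda>q/4$. The LYM inequality [13] states that $\sum_{X\in\mathcal A}\binom q{|X|}^{-1}\le1$ for every antichain $\mathcal A$ of subsets of a $q$-set. An antichain therefore has probability at most $2/q$, and these eigenvalues contribute at most $1/4$. ∎

### B. Consensus Sparsifiers

Algorithm 1 works in rounds. Each round selects a set of leaders to hold fixed and uses them to release almost all the other extra leaders.

> **Algorithm 1: Computing a consensus sparsifier**
>
> **Input:** a consensus network, leaders $V_\ell$, an integer $d\ge12\sqrt n$.
> **Output:** a sparsifier $(F,R)$.
>
> 1. Repeatedly remove a vertex of current degree less than $d$. Let $K$ be the set of remaining vertices.
> 2. For each $u\in K$, select $d$ edges from $u$ to $K$. Let $G_K$ be the graph on $K$ formed by the selected edges.
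> 3. Let $F$ consist of the edges of $G_K$ and all edges of $G$ with an end outside $K$. Set $R\gets K\setminus V_\ell$, $q\gets4\lceil\sqrt d\,\rceil$ and $q_0\gets4\lceil\sqrt{2n}\,\rceil$.
> 4. **While** $|R|>100\,n/\sqrt d$:
>    - (a) Apply Lemma 3.4 in $G_K$ to $R$, with all demands $q$ and $Q=2q$, obtaining $S$ and the sets $A_u$.
>    - (b) For each unserved $u\in R$ with at least $q_0$ $G_K$-neighbors in $S$, *reset* $A_u$ to $q_0$ of them.
>    - (c) Let $P$ be the set of served or reset vertices of $R\setminus S$. Then set $R\gets(R\cup S)\setminus V_\ell$.
>    - (d) **While** $|P|>64n/q$, pick $u\in P$ uniformly and redraw $(u,A_u)$ to obtain $F'$. If $r(M_{F'},V_\ell\cup(R\setminus\{u\}))=r(M_F,V_\ell\cup R)$, set $F\gets F'$ and remove $u$ from $P$ and $R$.

**Theorem 4.2.** *For every consensus network, every leader set and every integer $d\ge12\sqrt n$, Algorithm 1 terminates with probability one and returns $(F,R)$ with*

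$$
|F|\le dn,\qquad|R|\le100\,n/\sqrt d,\qquad\mathcal C(M_F,V_\ell\cup R)\supseteq\mathcal C(M_E,V_\ell).
$$

*For rational data, its expected running time is polynomial. In particular, $O(n^{3/2})$ edges and $O(n^{3/4})$ extra leaders suffice.*

*Proof.* At most $d(n-|K|)$ edges have an end outside $K$, and $G_K$ has at most $d|K|$ edges. No other edge ever enters $F$, so $|F|\le dn$.

After line 3, all vertices of $K$ are leaders, so the containment holds by (F1) and (F3). Line 4(c) preserves it. In line 4(d), we have $A_u\subseteq S$, and all vertices of $S$ remain leaders throughout the round. By (F1) and (F3), the proposed controllable subspace is contained in the current one. The test therefore accepts only when the two are equal, and the containment persists.

It remains to prove termination. If the outer loop is entered, then $d>10^4$ and $K\neq\emptyset$, so $d<n$. Together with $d\ge12\sqrt n$, this gives

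$$
4\log_2(12n)\le8\log_2d\le q\le4.04\sqrt d,\qquad q\le q_0\le6\sqrt n\le d/2 .
$$

Consider line 4(d) while $|P|>64n/q$. If $P$ contains a reset vertex $u$, then $\operatorname{load}(A_u)\le n\le q_0^2/32$. Otherwise all vertices of $P$ are served. Each $s\in S$ then lies in at most $2q$ of their sets, so (5) gives

$$
\sum_{u\in P}\operatorname{load}(A_u)\le2qn .
$$

Hence some $u\in P$ has $\operatorname{load}(A_u)\le q^2/32$. In both cases Lemma 4.1 applies to some vertex of $P$, so each trial succeeds with probability at least $1/(2n)$.

Now consider a vertex of the old set $R$ that lies neither in $S$ nor in the initial set $P$. It is unserved and has more than $d/2$ $G_K$-neighbors outside $S$. By Lemma 3.4, there are at most $2qn/(d/2)$ such vertices. A round therefore replaces $|R|$ by at most

$$
\frac{|R|}2+\frac{4qn}d+\frac{64n}q\le\frac{|R|}2+\frac{33n}{\sqrt d}<0.83\,|R| .
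$$

There are thus $O(\log n)$ rounds, each with $O(n^2)$ trials in expectation. Each trial needs two exact rank computations. ∎

## V. Comparison and Lower Bounds

The first construction shows that extra leaders cannot be avoided in Theorems 3.3 and 3.5. It has so many distinct dense blocks that most of them cannot be made sparse without making two of them identical.

**Theorem 5.1.** *Let $h\ge10$, $b=2^{(h-1)(h-2)/2}$ and $n=hb+1$. There is an undirected network on $n$ vertices, controllable from one leader, in which every sparsifier with at most $(n-1)/(2h)$ extra leaders has at least $(n-1)(h-1)/128$ edges. If the network is viewed as directed, every such sparsifier has at least $(n-1)(h-1)/64$ arcs. Both bounds are $\Omega(n\sqrt{\log n})$.*

*Proof.* Choose algebraically independent reals $a_i$ and $w_{ij}$, for indices in $\{1,\dots,h\}$ with $i<j$. There are $b$ graphs on $\{1,\dots,h\}$ in which vertex 1 is adjacent to all others. Take one copy of each, with self-dynamics $a_i$ and weights $w_{ij}$, and call these copies *blocks*. Join a new leader to vertex 1 of every block by an edge of weight 1.

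We first show that the characteristic polynomial $\chi$ of each block is irreducible. View it as a polynomial over $\mathbb Q$ in $t_i=z-a_i$ and the $w_{ij}$, and suppose that $\chi=fg$. Each $t_i$ occurs in exactly one factor, because $\chi$ has degree one in it. The coefficient of $t_1\cdots t_h$ is 1, so a factor containing no $t_i$ is constant.

If neither factor is constant, connectivity gives an edge $ij$ with $t_i$ in $f$ and $t_j$ in $g$. Taking the coefficient of $\prod_{l\ne i,j}t_l$ then factors $t_it_j-w_{ij}^2$ into a polynomial free of $t_j$ and one free of $t_i$, which is impossible. By Gauss's lemma, $\chi$ is irreducible in $z$ over $\mathbb Q(a,w)$.

Different blocks have different polynomials, since $w_{ij}$ occurs in $\chi$ exactly when $ij$ is an edge. Hence no two blocks share an eigenvalue. Irreducibility also shows that a block shares no eigenvalue with its submatrix on $\{2,\dots,h\}$.

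An eigenvector of the network that vanishes at the leader would thus be supported on one block. The leader's equation would force it to vanish at vertex 1 of that block, which we have just excluded. By (F2), the network is controllable.

Now consider a directed sparsifier with at most $b/2$ extra leaders. At least $b/2$ blocks contain no leader, and each of them must retain its arc from the original leader. No two of them can retain the same internal digraph, since the difference of their states would then evolve independently of the inputs.

The number of digraphs on $\{1,\dots,h\}$ with at most $h(h-1)/16$ arcs is at most

$$
(16\mathrm e)^{h(h-1)/16}\le2^{0.35h(h-1)}\le b/4 .
$$

So at least $b/4$ blocks retain more than $h(h-1)/16$ arcs each. This gives the directed bound. An undirected sparsifier is a directed one with twice as many arcs, which gives the undirected bound. Finally, $n\le2^{h^2}$. ∎

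**Corollary 5.2.** *For every $d\ge1$, in both the directed and the undirected model, there are arbitrarily large controllable networks in which every sparsifier with at most $dn$ edges has $\Omega(n/d)$ extra leaders. The implied constant is absolute.*

*Proof.* Take $h=\lceil512d\rceil+2$ in Theorem 5.1, and let $n_0$ be the order of that network. Form any number of disjoint copies, each with its own leader. In a sparsifier with at most $dn$ edges, at least half of the copies keep at most $2dn_0<(n_0-1)(h-1)/128$ edges. Each of these needs more than $(n_0-1)/(2h)$ extra leaders, for a total of at least $n/(8h)$. ∎

For consensus networks the obstruction is stronger, because deleting edges forces many diagonal entries to coincide.

**Theorem 5.3.** *Let $n=h^2$ with $h$ prime. There is a consensus network on $n$ vertices, with unit weights and $\Lambda=0$, that is controllable from $\sqrt n$ leaders and has the following property. For every $\varepsilon>0$, any subnetwork with at most $\varepsilon n^{3/2}$ edges needs at least $(1-\sqrt{2\varepsilon})n-\sqrt n$ leaders to be controllable.*

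*Proof.* Take $h$ hubs, indexed by $\mathbb Z_h$, as the leaders. For $1\le j<h$ and $i\in\mathbb Z_h$, add a vertex $(j,i)$ adjacent to the hubs $i,\dots,i+j-1$.

On the non-hub vertices, the state matrix is diagonal with entries $-j$. An eigenvector vanishing on the hubs is therefore supported on a single value of $j$. The hub equations place it in the kernel of a circulant matrix with eigenvalues $1+\omega+\dots+\omega^{j-1}$, where $\omega^h=1$. These are nonzero because $h$ is prime and $1\le j<h$. So the network is controllable.

Now take any $F\subseteq E$ and any leader set $D$. Let $U_j$ be the set of non-hub vertices outside $D$ that have degree $j$ in $F$. A vector supported on $U_j$ that satisfies the $h$ hub equations lies in the eigenspace of $-j$ and vanishes on $D$. For $j=0$ those equations hold automatically. Hence

$$
r(M_F,D)\le|D|+h+\sigma,\qquad\text{where }\sigma=\sum_{j\ge1}\min(|U_j|,h).
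$$

Choose $\min(|U_j|,h)$ vertices from each $U_j$ with $j\ge1$, and list them by increasing degree. The $i$-th has degree at least $i/h$, so $|F|\ge\sigma^2/(2h)$. If $|F|\le\varepsilon h^3$, then $\sigma\le\sqrt{2\varepsilon}\,n$, and the bound on $|D|$ follows. ∎

The table compares the three models.

| Model | Always sufficient | Sometimes necessary |
|---|---|---|
| Directed | $dn$ arcs and $O(n/d)$ extra leaders | $\Omega(n/d)$ extra leaders, for each fixed $d$ |
| Undirected | $dn$ edges and $O(n/\sqrt d)$ extra leaders | $\Omega(n/d)$ extra leaders, for each fixed $d$ |
| Consensus | $(12+o(1))n^{3/2}$ edges and $O(n^{3/4})$ extra leaders | $(\frac12-o(1))n^{3/2}$ edges, given $o(n)$ extra leaders |

## VI. Conclusion

With fixed self-dynamics, linearly many edges at their original weights keep the controllable dimension of any network, provided an arbitrarily small constant fraction of the vertices may become leaders. For undirected consensus networks, the corresponding worst-case number of edges is $\Theta(n^{3/2})$.

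Several questions remain open. With no extra leaders at all, we have the lower bounds of Section V but no general subquadratic upper bound. In the undirected model, the number of extra leaders lies between the orders $n/d$ and $n/\sqrt d$. Theorems 3.3 and 3.5 are existence results, and we do not know polynomial-time versions of them. Finally, all the guarantees here concern rank, and they do not bound the control energy of the sparsifier.
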